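# Stochastic Bayesian Optimization under Arbitrary Distribution Shift with Square-Root Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic Bayesian optimization, the reward of a decision depends on a context that the environment reveals afterwards. Huang et al. (2024) proved sublinear regret for i.i.d. contexts with a smooth density and left distribution shift open. We allow any exogenous sequence of contexts and give two algorithms. The first has Bayesian regret $\tilde O(\sqrt T)$ against the best decision in hindsight. This holds for every Matérn smoothness and every decision dimension, with no dependence on the context dimension. Earlier Matérn bounds that tolerate arbitrary contexts have exponents tending to one as the dimension grows. The second algorithm competes with decisions that change over time. Without any information about the shifts, it has regret $\tilde O(\sum_J\sqrt{|J|})$ for every partition of the horizon into intervals $J$. Both rates are optimal over our class of priors, up to logarithmic factors.

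## 1 Introduction

Bayesian optimization (BO) places a Gaussian process (GP) prior on an expensive objective and chooses evaluations sequentially. Its theory asks how fast the cumulative regret must grow with the number $T$ of evaluations.

The objective often depends on a context, such as demand or weather, that is seen only after the decision. Huang et al. (2024) studied i.i.d. contexts with an unknown twice-differentiable density in dimension $D_c$. Using kernel density estimation, they obtained Bayesian regret $\tilde O(\sqrt{T\gamma_T}+T^{(2+D_c)/(4+D_c)})$, where $\gamma_T$ is the maximum information gain. They named the fixed context distribution as a limitation and proposed distribution shift as the next problem.

Existing theory suggests two different answers. Bounds based on information gain survive arbitrary contexts. For a Matérn-$\nu$ kernel in dimension $D$, however, they give at best $\tilde O(T^{(\nu+D)/(2\nu+D)})$. Bounds of order $\sqrt T$ are known for smooth priors, but their proofs need the queries to concentrate near the maximizer of one fixed function. Under shift, the maximizer moves and discarded regions can become optimal again.

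We prove that $\sqrt T$ is the right answer. Our first algorithm, SBO-Zoom, attains regret $\tilde O(\sqrt T)$ for every context sequence, including one designed in advance against it (Theorem 1). It repeatedly rebuilds a small pool of candidate decisions at every spatial resolution. The prior keeps the pools small, and a minimal-counterexample argument shows that they never miss a decision that matters. Our second algorithm, SBO-Track, competes with all piecewise-constant decision sequences at once (Theorem 2). It therefore handles abrupt changes and gradual drift without tuning.

## 2 Background

### 2.1 Bayesian Optimization

Let $\mathcal X=[0,1]^d$ be the decision space and let $\mathcal C$ be any measurable context space. The objective $f\sim\mathcal{GP}(0,k)$ is defined on $\mathcal X\times\mathcal C$. We take it to be jointly measurable and continuous in $x$. The kernel $k$, the noise variance $\sigma^2$ and the horizon $T\ge2$ are known. We write $[T]=\{1,\dots,T\}$ and $L=\log(eT)$.

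### 2.2 Stochastic Bayesian Optimization

In round $t$ the learner chooses $x_t\in\mathcal X$. It then observes $c_t$ and $y_t=f(x_t,c_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\sigma^2)$.

The contexts are *exogenous*: the sequence $(c_t)$ is independent of $f$, the noise and the learner's coin flips. Nothing else is assumed about it. We condition on the sequence and treat it as fixed but unknown.

**Definition 1.** For a partition $\mathcal J$ of $[T]$ into intervals, let
$$R(\mathcal J)=\sum_{J\in\mathcal J}\ \max_{x\in\mathcal X}\sum_{t\in J}\big(f(x,c_t)-f(x_t,c_t)\big).$$
The regret against the best fixed decision is $R_T=R(\{[T]\})$. Expectations include the prior on $f$.

The closest earlier results fall into four groups.

**Uncertain or arbitrary contexts.** Distributionally robust BO (Kirschner et al. 2020; Micheli et al. 2025) and time-varying BO (Bogunovic et al. 2016; Mandl and Kekkonen 2026) are analyzed through information gain. So is the algorithm of Sessa et al. (2019), which allows arbitrary contexts revealed after the decision. For adversarial rewards in a Matérn RKHS ball, Zhang et al. (2026) obtain $\tilde O(T^{(\nu+d)/(2\nu+d)})$. That exponent is optimal in their model (Scarlett et al. 2017).

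**Square-root regret for a fixed objective.** Scarlett (2018), Wang et al. (2022), Iwazaki (2025), and Takeno and Iwazaki (2026) exploit the shape of a sample path near its maximizer. Zheng (2026) obtains expected regret $\tilde O(\sqrt T)$ for the squared exponential (SE) kernel and for Matérn kernels with $\nu>2$. The idea of counting near-optimal cells in expectation appears in Grill et al. (2018), Wang et al. (2022) and Zheng (2026).

**Zooming.** Podimata and Slivkins (2021) extended the adaptive discretization of Kleinberg et al. (2008) to adversarial rewards. Their bound counts all decisions that are near-optimal on some sufficiently long prefix, and this set grows as the leader moves. Our bound counts only decisions that are near-optimal on a recent block. Nguyen et al. (2025) study worst-case non-stationary Lipschitz bandits.

**Switching regret.** Zhang (2026) obtains $\tilde O(\sqrt{SKT})$ for $K$ arms against an oblivious adversary without knowing the number $S$ of segments. Bounds of the form $\sum_J\sqrt{|J|}$ appear in Suk and Kpotufe (2022) for stochastic bandits and in Pasteris et al. (2024) for full information.

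### 2.3 Gaussian Scale Mixtures

We consider kernels of the form
$$k\big((x,c),(x',c')\big)=\int_0^\infty e^{-u\|x-x'\|^2}\kappa_u(c,c')\,m(du).$$
Here $m$ is a probability measure, and each $\kappa_u$ is a positive semidefinite kernel with $\kappa_u(c,c)\le1$. For a finite list of contexts $(c_t)_{t\in I}$, put
$$f_I=\sum_{t\in I}f(\cdot,c_t),\qquad m_I(du)=\sum_{t,t'\in I}\kappa_u(c_t,c_{t'})\,m(du),$$
$$\omega_I(h)^2=\int(1-e^{-uh^2})^2\,m_I(du).$$
The process $f_I$ has covariance $\int e^{-u\|x-x'\|^2}m_I(du)$. The number $\omega_I(h)$ measures its roughness at distance $h$ and can be computed from the contexts.

**Assumption 1.** The kernel has the form above, and there are $A_0\ge1$ and $\beta>0$ such that every finite list of contexts satisfies
$$\omega_I(h)\le A_0(h/r)^\beta\,\omega_I(r)\qquad\text{for }0<h\le r\le1.$$

**Lemma 1.** Assumption 1 holds for:

1. the SE kernel and every Matérn kernel with $\nu>0$ on $\mathcal X\times\mathbb R^{D_c}$;
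2. every product $k_{\mathcal X}(x,x')k_{\mathcal C}(c,c')$, where $k_{\mathcal X}$ is SE or Matérn and $k_{\mathcal C}$ is any kernel with $k_{\mathcal C}(c,c)\le1$.

One may take $\beta=2$ for SE and $\beta=\min\{1,\nu/2\}$ for Matérn. The constant $A_0$ depends only on $\nu$ and the length scale.

## 3 Stochastic Bayesian Optimization under Arbitrary Distribution Shift

Below, $C,C_1,C_2,\dots$ are sufficiently large constants depending only on $d,\sigma,A_0,\beta$. The notation $\tilde O$ hides a factor $CL^C$.

Both algorithms use the grids $G_j=2^{-j}\mathbb Z^d\cap\mathcal X$ for $0\le j\le H=\lceil C_1L\rceil$, and query only points of $G=G_H$. Let $\Theta$ consist of the powers of two from $1$ up to the first one exceeding $5^d(H+1)|G|T$. Thus $|\Theta|\le CL$. Each observation is converted to the loss $\frac12-\frac{y_t}{4b}$, clipped to $[0,1]$, where $b=C_2\sqrt L$.

For each $\theta\in\Theta$ and each level $j\le H$, we cut time into consecutive **blocks**, starting at round 1. A block $B$ *closes* at the first round at which $\omega_B(2^{-j})\ge\theta$, and the next block begins one round later. The last block may remain open. Blocks depend only on the contexts and can be computed online.

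### 3.1 SBO-Zoom

Each block has a pool of grid points. The algorithm runs exponential weights on the current pools. It also tests each pooled point against its own performance. Points that survive a whole block supply the pools at the next finer level.

The algorithm has an extra arm $\circ$, which plays a default point $x_t^\circ\in G$ supplied before round $t$. This arm is needed in Section 3.2. Unless stated otherwise, $x_t^\circ=0$.

The weight update combines EXP3 (Auer et al. 2002), specialists (Freund et al. 1997), fixed share (Herbster and Warmuth 1998) and implicit exploration (Neu 2015). Small pools with eviction were used for a different purpose by Peng and Zhang (2023).

---

**Algorithm 1: SBO-Zoom**

**Parameters:** scale $\theta\in\Theta$ and first round $s$. Set $\lambda=C_3L^2\theta$ and $w_0=1/(2T|G|\theta^2)$.

**Process:** Initialize $w(\circ)=1$ and $w(v)=w_0$ for $v\in G$. Blocks begun before $s$ have empty pools and no survivors. In each round $t\ge s$:

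1. **Open.** Give a pool $\mathcal P_B$ to each block $B$ that begins at $t$. At level $0$ the pool is $G_0$. At level $j\ge1$ it consists of the points of $G_j$ within $\ell_\infty$-distance $2^{-(j-1)}$ of a survivor of the most recently closed level-$(j-1)$ block, if there is one. Each pair $(B,v)$ with $v\in\mathcal P_B$ becomes a *live test*.
2. **Weight.** Let $\mathcal A_t=\{\circ\}\cup G_0\cup\bigcup_{B\ni t}\mathcal P_B$ and $K_t=1+2^d+\sum_{B\ni t}|\mathcal P_B|$. Let $q_t$ be the distribution on $\mathcal A_t$ proportional to $w$.
3. **Set rates.** A live test whose block is in its $a$-th round has rate $\rho=1/\theta+a/\theta^2$. If the rates sum to more than $1/2$, kill all live tests. Call this a *flush*. Let $\bar\rho_t\le1/2$ be the total rate of the tests still live.
4. **Query.** Pick each live test with probability equal to its rate. With the remaining probability $1-\bar\rho_t$, draw an arm from $q_t$. Query the corresponding point $x_t$ and receive a loss $Y_t\in[0,1]$.
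5. **Update.** For $v\in\mathcal A_t$ set
$$\hat\ell_t(v)=\frac{Y_t\mathbf 1\{v\text{ was drawn from }q_t\}}{(1-\bar\rho_t)q_t(v)+1/\theta},\qquad \mu_t=-\theta\log\sum_{v\in\mathcal A_t}q_t(v)e^{-\hat\ell_t(v)/\theta}.$$
Multiply $w(v)$ by $e^{(\mu_t-\hat\ell_t(v))/\theta}$ for $v\in\mathcal A_t$. Then add $w_0$ to $w(v)$ for every $v\in G$.
6. **Test.** Each live test records $z_t=Y_t\mathbf 1\{\text{it was picked}\}/\rho-\mu_t$. Kill it if its records sum to more than $2^{d+2}\lambda$ on some interval ending at $t$. When a block closes, its live tests end and their points become its *survivors*.

---

Killing a test does not remove its point from the pool. The next proposition keeps the pools small.

**Proposition 1.** Under Assumption 1, let $\omega_I(2^{-j})>0$ and $\xi\ge1$. Then
$$\mathbb E\,\#\Big\{v\in G_j:\ f_I(v)\ge\max_{G_j}f_I-\xi\,\omega_I(2^{-j})\Big\}\le C\big(\xi\sqrt{j+1}\big)^{d/\beta}.$$

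**Theorem 1.** Under Assumption 1, run SBO-Zoom from round 1 with $\theta\in[\sqrt T,2\sqrt T)$. For every exogenous context sequence,
$$\mathbb E[R_T]\le C\,L^{6+3d/\beta}\sqrt T.$$

The proof is in Appendices A.1 and A.2, and its central step is as follows. Take a shortest interval on which some decision $x$ beats the baseline $\mu_t$ by more than $\lambda$. Minimality forces $x$ to be nearly optimal on every subinterval, however the contexts vary. A grid point next to $x$ then survives every test, so the pools zoom in on $x$ one level at a time. Each level costs $O(L\theta)$, and the total is less than $\lambda$. Hence no such interval exists. The baseline is therefore nearly optimal on every block, and so is every survivor. Proposition 1 then bounds the number of survivors.

### 3.2 SBO-Track

A smaller $\theta$ reacts faster but explores more. SBO-Track runs one main copy of SBO-Zoom and launches short trials that try to improve on it. A run scores a **hit** when $w(\circ)$ first falls below $1/2$.

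The use of a main learner with randomly launched challengers that favor it is due to Zhang (2026). Random multiscale checks go back to Auer et al. (2019). Here each hit also pays for further trials. This adapts the algorithm to segments of unequal lengths and to pools of unknown, random size.

---

**Algorithm 2: SBO-Track**

**Parameters:** $P=C_4L^3$, $\Lambda=C_5L$, $M=|\Theta|^3$ and $A=4PM\Lambda$. There is one *slot* for each $(n,\theta,\phi)\in\Theta^3$.

**Process:** Proceed in phases, the first with $\theta_0=1$. At the first round $s$ of a phase, start a new *main* run of SBO-Zoom with scale $\theta_0$, and set every slot's balance to $\Lambda\theta_0$. The *windows* of length $n$ are $[s,s+n-1],[s+n,s+2n-1],\dots$. In each round $t$:

1. **Launch.** If a window of length $n$ begins, slot $(n,\theta,\phi)$ launches a *trial* with probability $\min\{1,\theta/\phi\}$. A trial is a new run of SBO-Zoom with scale $\theta$, whose default point is the main run's current proposal.
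2. **Pay.** Each trial owes $K_t/\theta$, using its own $K_t$ and $\theta$. If this would take its total payments above $\theta$, stop it. Otherwise it requests the amount from its slot's balance. If the balance is insufficient, the slot *bounces* and the trial stops.
3. **Query.** The main run and each remaining trial propose a point by Algorithm 1. Idle slots copy the main proposal. Select one of these $M+1$ proposers uniformly and query its point. The selected proposer receives the observed loss, and all others receive loss $0$.
4. **Credit.** A hit by a trial of scale $\theta$ has *value* $\theta$ and adds $\theta/(4PM)$ to every balance. A trial stops after a hit, or when its window or the phase ends.
5. **End the phase if necessary.** If the phase's hits have total value at least $14A\theta_0$, it ends in *success* and the next phase has $\theta_0=1$. Otherwise it *expires* if the main run's $\sum K_t$ exceeds $\theta_0^2$, or if a slot with $\phi=\theta_0$ has bounced. After expiry, double $\theta_0$, up to $\max\Theta$.

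---

**Theorem 2.** Under Assumption 1, for every exogenous context sequence, SBO-Track satisfies
$$\mathbb E[R(\mathcal J)]=\tilde O\Big(\sum_{J\in\mathcal J}\sqrt{|J|}\Big)\quad\text{for every partition }\mathcal J,$$
$$\mathbb E\Big[\max_{|\mathcal J|\le S}R(\mathcal J)\Big]=\tilde O\big(\sqrt{ST}\big)\quad\text{for every }S\ge1.$$

The proof is in Appendix A.3. If the main run falls far behind some piecewise-constant comparator, one well-placed hit starts a chain of trials that pays for itself and ends the phase in success. A success earns enough to cover all exploration since the previous success. Restarts within a single comparator segment therefore add no net regret.

## 4 Consequences and Optimality

### 4.1 Shifting Context Distributions

Suppose that the contexts $c_t\sim p_t$ are independent. Put $F_t(x)=\mathbb E_{c\sim p_t}f(x,c)$ and
$$\mathrm{BCR}(T)=\mathbb E\sum_{t=1}^T\Big(\max_xF_t(x)-F_t(x_t)\Big).$$
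For constant $p_t$, this is the Bayesian cumulative regret of Huang et al. (2024).

**Corollary 1.** If $p_t$ is constant on each interval of $\mathcal J$, then SBO-Track has $\mathrm{BCR}(T)=\tilde O(\sum_J\sqrt{|J|})$. In general it has
$$\mathrm{BCR}(T)=\tilde O\big(\sqrt T+V^{1/3}T^{2/3}\big),\qquad V=\sum_{t<T}\|p_{t+1}-p_t\|_{\mathrm{TV}}.$$
The distributions need not have densities.

*Proof.* Let $t_J$ be the first round of $J$, and let $x_J$ maximize $F_{t_J}$. The context $c_t$ is independent of $(f,x_t)$. Hence
$$\mathbb E\sum_J\sum_{t\in J}\big(F_t(x_J)-F_t(x_t)\big)\le\mathbb E R(\mathcal J),$$
which proves the first claim.

In general, $\max F_t-F_t(x_J)\le2\|F_t-F_{t_J}\|_\infty$. By Lemma 2 below, this has expectation at most $C\|p_t-p_{t_J}\|_{\mathrm{TV}}$. Split $[T]$ into at most $S+1$ intervals, each with internal variation at most $V/S$. Then $\mathrm{BCR}(T)=\tilde O(\sqrt{ST}+TV/S)$. Take $S=\max\{1,\lceil V^{2/3}T^{1/3}\rceil\}$. ∎

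### 4.2 Lower Bounds

Let $k_{\mathcal X}$ be any SE or Matérn kernel. Take $\mathcal C=\mathbb N$, $k_{\mathcal C}(c,c')=\mathbf 1\{c=c'\}$ and $c_t=t$. Every learner has expected reward zero. On the other hand, $f_J$ is distributed as $\sqrt{|J|}\,g$ with $g\sim\mathcal{GP}(0,k_{\mathcal X})$. Thus every learner has
$$\mathbb E R(\mathcal J)=\mathbb E[\max g]\sum_{J\in\mathcal J}\sqrt{|J|}\qquad\text{for every }\mathcal J.$$
So Theorems 1 and 2 are sharp over our class of priors up to logarithms, for every $d$ and $\nu$.

The rate $\sqrt T$ is needed even when the context never changes. For $d=1$, fixed $\sigma>0$, and an SE or Matérn kernel with $\nu>2$, every algorithm then has Bayesian regret $\Omega(\sqrt T)$ (Scarlett 2018, Theorem 2).

## 5 Conclusion

Square-root Bayesian regret does not require a fixed objective. It holds under every exogenous distribution shift, for all Matérn priors, and against all segmentations at once.

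The logarithmic factors are large and grow with $d/\beta$. We report no experiments and make no claim about practical performance. We also do not claim that the drift rate in Corollary 1 is sharp. Contexts that react to past decisions are not covered, because Proposition 1 needs the contexts to be independent of $f$. The optimal rate in that setting remains open.

## A Detailed Proofs

### A.1 Properties of the Prior

We repeatedly use $\frac12\min\{1,z\}\le1-e^{-z}\le\min\{1,z\}$ for $z\ge0$.

**Proof of Lemma 1.** Take $\kappa_u(c,c')=e^{-u\|c-c'\|^2}$ in the first case and $\kappa_u=k_{\mathcal C}$ in the second. In both cases $dm_I/dm$ is nonincreasing in $u$.

For SE, $m$ is a point mass at some $u_0$. The claim follows from $1-e^{-u_0h^2}\le u_0h^2$ and $1-e^{-u_0r^2}\ge r^2(1-e^{-u_0})$.

For Matérn with length scale $l$, the integral formula for the Bessel function gives $m(du)\propto u^{-\nu-1}e^{-u_0/u}du$, with $u_0=\nu/(2l^2)$. Put $\gamma=h/r$, and split the integral defining $\omega_I(h)^2$ at $u=1/(hr)$.

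- Below this point, $\min\{1,uh^2\}\le\gamma\min\{1,ur^2\}$. This part is at most $4\gamma^2\omega_I(r)^2$.
- Above it, substitute $u=u'/\gamma$, so that $u'>r^{-2}\ge1$. Monotonicity of $dm_I/dm$ bounds this part by $e^{u_0}\gamma^\nu m_I((r^{-2},\infty))\le4e^{u_0}\gamma^\nu\omega_I(r)^2$.

Adding the two parts proves the claim. ∎

**Proof of Proposition 1.** We use a small change of measure, in the spirit of Chatterjee (2019). Put
$$h=2^{-j},\qquad\eta=\frac1{1+\sqrt{2\log|G_j|}},\qquad r=h\,(2A_0\xi/\eta)^{1/\beta}.$$
It suffices to bound the expected count by $C(r/h)^d$. If $r>1$, this holds because $|G_j|\le(2/h)^d$. Otherwise Assumption 1 gives $\eta\,\omega_I(r)\ge2\xi\,\omega_I(h)$.

Fix $v\in G_j$ and define
$$\psi(x)=\frac1{\omega_I(r)}\int(1-e^{-ur^2})\,e^{-u\|x-v\|^2}\,m_I(du).$$
Then $\psi(v)-\psi(x)\ge\omega_I(r)$ whenever $\|x-v\|\ge r$. Let $\mathcal M_v$ be the set of functions on $G_j$ whose maximizers all lie within distance $r$ of $v$. If $v$ is counted in the proposition, then $f_I+\eta\psi\in\mathcal M_v$.

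There is a standard normal $\zeta$, jointly Gaussian with $f_I$ on $G_j$, such that $\operatorname{Cov}(\zeta,f_I(x))=\psi(x)$. Indeed, let $g_u$ be a GP with kernel $e^{-u\|x-x'\|^2}$. The required joint covariance is the $m_I$-mixture of the covariances of $\big(g_u,\ (1-e^{-ur^2})g_u(v)/\omega_I(r)\big)$, so it is positive semidefinite.

Exponential tilting, split according to whether $\zeta\le1/\eta$, gives
$$\mathbb P(f_I+\eta\psi\in\mathcal M_v)=\mathbb E\big[e^{\eta\zeta-\eta^2/2}\mathbf 1\{f_I\in\mathcal M_v\}\big]\le e\,\mathbb P(f_I\in\mathcal M_v)+\mathbb P(\zeta+\eta>1/\eta).$$
The last term is at most $1/|G_j|$. Any function belongs to at most $(2r/h+1)^d$ of the sets $\mathcal M_v$. Summing over $v$ finishes the proof. ∎

A *level-$j$ cell* is a cube of side $2^{-j}$ with vertices in $G_j$. For $x$ in such a cell, let $\alpha_v$ be the multilinear interpolation weights of its vertices. They satisfy $\alpha_v\ge0$, $\sum_v\alpha_v=1$ and $\sum_v\alpha_vv=x$.

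**Lemma 2.** We have $\operatorname{Var}\big(f_I(x)-\sum_v\alpha_vf_I(v)\big)\le C\omega_I(2^{-j})^2$. Moreover, for every $c$ and every $h\le1$,
$$\mathbb E\|f(\cdot,c)\|_\infty^2\le C,\qquad\mathbb E\sup_{\|x-x'\|\le h}|f(x,c)-f(x',c)|\le Ch^{\beta/4}.$$

*Proof.* Write $e^{-u\|z\|^2}=\mathbb Ee^{i\langle X_u,z\rangle}$ with $X_u\sim\mathcal N(0,2u\,\mathrm{Id})$. The variance equals
$$\int\mathbb E\Big|1-\sum_v\alpha_ve^{i\langle X_u,v-x\rangle}\Big|^2m_I(du).$$
The linear Taylor terms cancel, so the modulus is at most $\min\{2,\ d\,4^{-j}\|X_u\|^2/2\}$. The integrand is therefore at most $C\min\{1,u4^{-j}\}^2$, which gives the first claim.

For $\|x-x'\|=h\le1$, Cauchy–Schwarz and Assumption 1, applied to the single context $c$, give
$$\operatorname{Var}\big(f(x,c)-f(x',c)\big)\le2\omega_{\{c\}}(h)\le2A_0h^\beta.$$
The remaining claims follow from Dudley's entropy bound and Gaussian concentration. ∎

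**Blocks.** The number $\omega_I(h)$ is the norm of a sum of $|I|$ Hilbert-space vectors, each of norm at most one. Hence a closed block has at least $\theta$ rounds, and every prefix $I$ of a level-$j$ block has $\omega_I(2^{-j})\le2\theta$. Every subinterval is a difference of two prefixes. Also $\omega_I(2h)\le4\omega_I(h)$. Therefore $\omega_I(2^{-j})\le16\theta$ for every interval $I$ inside a block of level $j$ or $j+1$.

**Reduction to bounded losses.** Let $\pi=1$ for Theorem 1 and $\pi=1/(M+1)$ for Theorem 2. Define
$$\ell_t(x)=\pi\Big(\frac12-\frac{f(x,c_t)}{4b}\Big),\qquad\ell_I=\sum_{t\in I}\ell_t.$$
By Lemma 2 and the choice of $H$, restricting all comparators to $G$ changes the expected regret by $O(1)$.

Apply a union bound over $T^{O(1)}$ Gaussian variables. With probability at least $1-T^{-2}$, we have $|f(x,c_t)|\le b$ and $|\epsilon_t|\le b$ for all $x\in G$ and $t\le T$, and also
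$$\Big|\ell_I(x)-\sum_v\alpha_v\ell_I(v)\Big|\le\theta.\tag{1}$$
Inequality (1) holds for all $\theta\in\Theta$ and $j<H$, all $x\in G$ interpolated in a level-$j$ cell, and all intervals $I$ inside a block of level $j$ or $j+1$.

Since $|R(\mathcal J)|\le2\sum_t\|f(\cdot,c_t)\|_\infty$, the complementary event contributes $O(1)$ by Cauchy–Schwarz. In the analysis of the algorithms, we fix such an $f$ and condition on the noise bounds. The noise remains independent and centered. Every run of Algorithm 1 then receives losses in $[0,1]$ whose conditional mean is $\ell_t$ at its proposed point.

**A bound for the pools.** For a closed level-$j$ block $B$ at scale $\theta$, let
$$N(B)=\#\Big\{v\in G_j:\ \ell_B(v)\le\min_{G_j}\ell_B+2^{d+3}\lambda\Big\}.$$
Let $B_{t,j}$ be the last level-$j$ block closed before the start of the level-$(j+1)$ block containing $t$. If there is none, set $N(B_{t,j})=0$. Define
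$$Z_t=\max_{\theta\in\Theta}\,5^d\Big(1+\sum_{j<H}N(B_{t,j})\Big),\qquad Z(I)=\sum_{t\in I}Z_t.$$
These quantities depend only on $f$ and the contexts. They satisfy $Z_t\ge1$ and $Z([T])<\max\Theta$.

The blocks are determined by the contexts, and closed blocks have $\omega_B(2^{-j})\ge\theta$. So Proposition 1 applies with $\xi=CL^{5/2}/\pi$. Under the unconditioned prior, it gives
$$\mathbb EZ_t\le CL^2(L^3/\pi)^{d/\beta}.\tag{2}$$

### A.2 Proof of the Regret Bound of SBO-Zoom

"With high probability" (w.h.p.) means with failure probability at most $T^{-C_0}$. We can make $C_0$ as large as needed by enlarging $C_3,C_4,C_5$. All union bounds below involve $T^{O(1)}$ events, with an exponent independent of these three constants.

**Lemma 3.** Consider a run of Algorithm 1 from round $s$, whose default points may depend on the past. Put $\mathsf K_t=K_s+\dots+K_t$ and $P=C_4L^3$. With high probability, (a)–(c) hold for all $t\in[s,T]$ and $x\in G$.

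- **(a)** $K_t\le Z_t$.
- **(b)** $\sum_{\tau=s}^t\big(\ell_\tau(x_\tau)-\ell_\tau(x)\big)\le P(\theta+\mathsf K_t/\theta)$.
- **(c)** If no hit has occurred by the end of round $t$, then (b) also holds with $x^\circ_\tau$ in place of $x_\tau$.

In addition, the following holds in expectation.

- **(d)** Suppose the run is stopped at its first hit or earlier, and the decision to play each round depends only on the past. Then, summing over the rounds played,
$$\mathbb E\sum_\tau\big(\ell_\tau(x_\tau^\circ)-\ell_\tau(x_\tau)\big)\ge\mathbb E\Big[\frac\theta2\mathbf 1\{\text{hit}\}-P\sum_\tau\frac{K_\tau}\theta\Big].$$

*Proof.* Write $\ell_t(\circ)=\ell_t(x_t^\circ)$. Let $\mathbb E_t$ condition on the past and on $x^\circ_t$. Define
$$D_I(x)=\sum_{t\in I}\big(\mu_t-\ell_t(x)\big).$$
Jensen's inequality gives $0\le\mu_t\le\sum_vq_t(v)\hat\ell_t(v)\le2$.

**Step 1: the baseline competes with available arms.** The multiplicative update preserves the total weight. The total weight therefore never exceeds $1+(T+1)|G|w_0\le1+\theta^{-2}\le2$. Each $v\in G$ has weight at least $w_0$ at the start of every round. So if $v\in G$ belongs to $\mathcal A_t$ throughout an interval $I$, then
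$$\sum_{t\in I}\big(\mu_t-\hat\ell_t(v)\big)\le\theta\log(2/w_0).$$

Let $z=Y_t\mathbf 1\{v\text{ drawn}\}/(\theta(1-\bar\rho_t)q_t(v))$. Then $\hat\ell_t(v)/\theta\le z/(1+z)\le\log(1+z)$. Hence $\mathbb E_te^{(\hat\ell_t(v)-\ell_t(v))/\theta}\le1$. This remains true if we set $\hat\ell_t(v)=0$ for $v\notin\mathcal A_t$. By Markov's inequality and a union bound, w.h.p.
$$D_I(v)\le CL\theta\quad\text{whenever }v\in G\cap\mathcal A_t\text{ for all }t\in I.\tag{3}$$

**Step 2: the tests are accurate.** We use the inequality of Freedman (1975). A martingale with increments at most $R$ and total conditional variance at most $V$ exceeds $\sqrt{2Vy}+Ry$ with probability at most $e^{-y}$.

For a live test $(B,v)$, the errors $Y_t\mathbf 1\{\text{picked}\}/\rho-\ell_t(v)$ are martingale differences of absolute value at most $\theta$. Their conditional variances sum to at most $\sum_{a\le T}\theta^2/(\theta+a)\le\theta^2L$. So w.h.p., for every test and every interval $I$ during which it is live,
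$$\Big|\sum_{t\in I}z_t+D_I(v)\Big|\le CL\theta\le\lambda.\tag{4}$$
Steps 3–5 assume (3) and (4).

**Step 3: the baseline competes with all of $G$.** We claim that
$$D_J(x)\le\lambda\quad\text{for all }x\in G\text{ and all intervals }J\subseteq[s,T]\text{ without a flush.}\tag{5}$$

Suppose not. Choose a violating pair $(J,x)$ with $J=[t_1,t_2]$ as short as possible. Then every nonempty proper subinterval $I$ of $J$ satisfies
$$D_I(x')\le\lambda\ \text{ for all }x'\in G,\qquad D_I(x)>-\lambda.\tag{6}$$
The second inequality holds because $J\setminus I$ consists of at most two proper subintervals.

Choose nested cells $Q_0\supset\dots\supset Q_H$ containing $x$, with $Q_j$ of level $j$. Let $v_j$ be a vertex of $Q_j$ whose interpolation weight is at least $2^{-d}$.

Let $j<H$, and let $I\subseteq[t_1,t_2-1]$ be an interval inside a level-$j$ block. By (1) and (6), $\sum_v\alpha_vD_I(v)\ge-2\lambda$. The vertices other than $v_j$ contribute at most $\lambda$ to this sum. Hence $D_I(v_j)\ge-3\cdot2^d\lambda$. By (4), the records of a test of $v_j$ sum to at most $(3\cdot2^d+1)\lambda\le2^{d+2}\lambda$ on $I$. Since $J$ has no flush, we conclude:

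> The point $v_j$ survives every level-$j$ block contained in $[t_1,t_2-1]$ whose pool contains it.

Let $\tau_0$ be the first round $\ge t_1$ at which a level-0 block begins. Let $\tau_{j+1}$ be the first round at which a level-$(j+1)$ block begins after the level-$j$ block starting at $\tau_j$ has closed. Times that do not exist are set to $\infty$.

We show by induction on $j$ that every level-$j$ block beginning in $[\tau_j,t_2]$ has all vertices of $Q_j$ in its pool. This is clear for $j=0$. Consider a level-$(j+1)$ block beginning in $[\tau_{j+1},t_2]$. The most recently closed level-$j$ block lies in $[\tau_j,t_2-1]$, so $v_j$ survived it. Every vertex of $Q_{j+1}$ is within $\ell_\infty$-distance $2^{-j}$ of $v_j$, and therefore enters the pool.

Cut $J$ at $\tau_1,\dots,\tau_H$ into consecutive, possibly empty, intervals $J_0,\dots,J_H$. The vertices of $Q_j$ belong to $\mathcal A_t$ throughout $J_j$. For $j<H$, the interval $J_j$ is a union of at most three intervals, each inside a block of level $j$ or $j+1$. For $j=H$, the point $x$ is itself a vertex of $Q_H$. So (1) and (3) give $D_{J_j}(x)\le CL\theta+3\theta$ for every $j$. Therefore
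$$D_J(x)\le(H+1)(CL+3)\theta\le\lambda$$
when $C_3$ is large. This contradiction proves (5).

**Step 4: proof of (a).** If $v$ survives $B$, then $B$ contains no flush. The survival rule, (4) and (5) give
$$\ell_B(v)\le\sum_{t\in B}\mu_t+(2^{d+2}+1)\lambda\le\min_G\ell_B+2^{d+3}\lambda.$$
So $B$ has at most $N(B)$ survivors. Each contributes at most $5^d$ points to a pool. Since $1+2^{d+1}\le5^d$, (a) follows.

**Step 5: flushes are rare.** Consider the flushes in $[s,t]$. Say that a flush *involves* a block if it kills one of that block's tests. Each block is involved in at most one flush. Thus at most $H+1$ flushes involve a block containing $t$.

The other flushes involve only closed blocks $B\subseteq[s,t]$. These have $|B|\ge\theta$, so their test rates are at most $2|B|/\theta^2$. They also satisfy $\sum_B|\mathcal P_B||B|\le\mathsf K_t$. Each flush kills tests of total rate above $1/2$. Hence there are at most $H+1+4\mathsf K_t/\theta^2$ flushes in all.

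Apply (5) between flushes, and use $\mu_\tau\le2$ in the flush rounds. This gives
$$D_{[s,t]}(x)\le CL^3(\theta+\mathsf K_t/\theta).\tag{7}$$

**Step 6: the tests are cheap.** This step holds without (3) and (4). We have
$$\mu_t\ge\sum_vq_t(v)\Big(\hat\ell_t(v)-\frac{\hat\ell_t(v)^2}{2\theta}\Big).$$
For $v\in\mathcal A_t$, we also have
$$\ell_t(v)-\frac2{\theta q_t(v)}\le\mathbb E_t\hat\ell_t(v)\le\ell_t(v),\qquad\mathbb E_t\hat\ell_t(v)^2\le\frac2{q_t(v)}.\tag{8}$$
Thus $\sum_vq_t(v)\ell_t(v)-\mathbb E_t\mu_t\le3K_t/\theta$. The sampling rule gives
$$\mathbb E_t[\ell_t(x_t)-\mu_t]=(1-\bar\rho_t)\Big(\sum_vq_t(v)\ell_t(v)-\mathbb E_t\mu_t\Big)+\sum_{\text{live tests}}\rho\,\mathbb E_tz_t.$$
Put $e_t=\sum_{\text{live tests}}(a/\theta^2)z_t$, so that $|e_t|\le1$. Since $\mathbb E_tz_t\le1$, we obtain
$$\mathbb E_t[\ell_t(x_t)-\mu_t-e_t]\le4K_t/\theta.\tag{9}$$

By the killing rule and $z_t\le\theta$, the records of a test sum to at most $2^{d+3}\lambda$ on every interval. The weights $a/\theta^2$ increase with time. Summation by parts therefore bounds a test's contribution to $\sum_{\tau\le t}e_\tau$ by $2^{d+3}\lambda\,a_{\rm last}/\theta^2$, where $a_{\rm last}$ is its number of records by round $t$. The numbers $a_{\rm last}$ sum to at most $\mathsf K_t$. So, deterministically,
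$$\sum_{\tau=s}^te_\tau\le CL^2\mathsf K_t/\theta.\tag{10}$$

**Step 7: proof of (b)–(d).** Note that $\sqrt{t-s+1}\le\theta+\mathsf K_t/\theta$. Apply Azuma's inequality to the bounded variables in (9), and add (7) and (10). This proves (b).

After round $t$, the default weight satisfies
$$\sum_{\tau=s}^t\big(\hat\ell_\tau(\circ)-\mu_\tau\big)=-\theta\log w(\circ).\tag{11}$$
Until the first hit, $q_\tau(\circ)\ge1/4$. Hence $\hat\ell_\tau(\circ)\le8$, and its bias is at most $8/\theta$ by (8). If there is no hit, (11) is at most $\theta$. Azuma's inequality, stopped at the first hit, and (7) now give (c).

Finally, (11) is at least $\theta/2$ at a hit. It is always at least $-1/\theta$, because $w(\circ)\le1+\theta^{-2}$, and it is zero if no round is played. Take expectations at the stopping time. Then use $\mathbb E_\tau\hat\ell_\tau(\circ)\le\ell_\tau(\circ)$ together with (9) and (10). This proves (d). ∎

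**Proof of Theorem 1.** The reduction in Appendix A.1 and Lemma 3(a,b) give
$$\mathbb ER_T\le4bP\big(\theta+\mathbb EZ([T])/\theta\big)+Cb.$$
Substitute (2) with $\pi=1$, and use $\sqrt T\le\theta<2\sqrt T$. ∎

### A.3 Proof of the Regret Bound of SBO-Track

Apply Lemma 3 to each run, conditionally on the past at its start. With high probability, (a)–(c) hold for all runs. At the start of each phase, draw the launch coins for all its windows in advance. Let $x_t^0$ be the main proposal, and put
$$\operatorname{reg}(J)=\max_{x\in G}\sum_{t\in J}\big(\ell_t(x_t^0)-\ell_t(x)\big).$$

**Lemma 4.** With high probability, the following holds for every slot $(n,\theta,\phi)$ and every interval $I$ inside a phase with $Z(I)\le\phi^2$. Once the slot has received $\Lambda\phi$ during $I$, it does not bounce in the rest of $I$. The initial balance counts as received if $I$ begins the phase. In particular, every expired phase $\Psi$ has $Z(\Psi)>\theta_0^2$.

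*Proof.* Fix a phase starting at $s$ and an interval $I\subseteq[s,T]$ with $Z(I)\le\phi^2$. By Lemma 3(a), the slot's requests in this phase during $I$, including refused ones, total at most
$$\sum_{\text{windows }J\text{ whose launch coin succeeds}}\min\{\theta,\ Z(J\cap I)/\theta\}.$$
The windows contribute independently, and each contribution is at most $\sqrt{Z(I)}\le\phi$. The mean of the sum is at most $(\theta/\phi)Z(I)/\theta\le\phi$. A Chernoff bound shows that the sum is at most $\Lambda\phi$ w.h.p. Balances are never negative, so the first claim follows by a union bound.

If $Z(\Psi)\le\theta_0^2$, the first claim and Lemma 3(a) rule out both causes of expiry. ∎

**Lemma 5.** With high probability, every phase $\Psi$ and every partition $\mathcal I$ of $\Psi$ into intervals satisfy
$$\sum_{J\in\mathcal I}\operatorname{reg}(J)=\tilde O\Big(\theta_0+\sum_{J\in\mathcal I}\sqrt{Z(J)}\Big).$$

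*Proof.* Fix a phase starting at $s$ and condition on the earlier history. Continue its main run virtually to round $T$. This run depends only on its own coins, the uniform selections and the noise. It is therefore independent of the launch coins, and we condition on it too.

Let $P_1=CPAL$, with $C$ large. Let $\tau$ be the first round for which $[s,\tau]$ has a partition $\mathcal D$ into windows with
$$\sum_{J\in\mathcal D}\operatorname{reg}(J)>P_1\Big(\theta_0+\sum_{J\in\mathcal D}\sqrt{Z(J)}\Big).\tag{12}$$
We show that, if $\tau$ exists, the phase ends by round $\tau$ w.h.p.

This suffices. Given $\mathcal I$, remove the last round of the phase, at a cost of at most one. Then split each interval into at most $CL$ windows. The resulting partition does not satisfy (12), and $\operatorname{reg}$ is subadditive.

Now fix $\tau$ and $\mathcal D$, which do not depend on the launch coins. Suppose that the phase continues after round $\tau$.

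**Step 1: valuable windows.** For $J\in\mathcal D$ with $\operatorname{reg}(J)>4P\sqrt{Z(J)}$, let $\theta_J\in\Theta$ be the power of two in $[\operatorname{reg}(J)/(4P),\ \operatorname{reg}(J)/(2P))$. For the other $J\in\mathcal D$, put $\theta_J=0$. In both cases,
$$\operatorname{reg}(J)\le4P\big(\theta_J+\sqrt{Z(J)}\big).\tag{13}$$
If $\theta_J>0$, then $Z(J)\le\theta_J^2$. A trial of scale $\theta_J$ on window $J$ is therefore never stopped by its payment limit. Unless its slot bounces, it must score a hit. Otherwise Lemma 3(c) would give $\operatorname{reg}(J)\le2P\theta_J$, which is false.

**Step 2: a tree.** Consider the distinct sets obtained by intersecting $[s,\tau]$ with a window that contains a member of $\mathcal D$. Under inclusion, they form a binary tree of depth at most $CL$. Its root is $[s,\tau]$ and its leaves are the members of $\mathcal D$.

Put $\phi_W=\theta_0$ for the root. For any other node $W$, let $\phi_W$ be the least element of $\Theta$ with $\phi_W^2\ge Z(\operatorname{parent}(W))$. Each node is a union of leaves. Subadditivity of the square root, applied at each depth, gives
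$$\sum_W\phi_W\le\theta_0+CL\sum_{J\in\mathcal D}\sqrt{Z(J)}.\tag{14}$$
Define
$$\operatorname{val}(W)=\sum_{\text{leaves }J\subseteq W}\theta_J-A\sum_{\text{nodes }W'\subseteq W}\phi_{W'}.$$

**Step 3: seeds.** Fix a node $W$ with $\operatorname{val}(W)>0$. Traverse its subtree depth first, in time order, keeping a total that starts at zero. Subtract $A\phi_{W'}$ on entering a node $W'\ne W$. Add $\theta_J$ on finishing a leaf $J$. The final total is $\operatorname{val}(W)+A\phi_W$.

For each $y\in(0,A\phi_W]$, consider the last jump of the total from below $y$ to at least $y$. Call the leaf making that jump a *seed* of $W$. These jumps cover $(0,A\phi_W]$, so the seeds satisfy $\sum\theta_J\ge A\phi_W$.

Call a seed $J$ *launched* if the coin of slot $(|J|,\theta_J,\phi_W)$ for window $J$ succeeds. The probability that no seed is launched is
$$\prod_{\text{seeds }J}\big(1-\min\{1,\theta_J/\phi_W\}\big)\le e^{-A}.$$
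So w.h.p. every node of positive value has a launched seed.

Let $J$ be a seed of $W$. The part of $W$ after $J$ is tiled by nodes $W_1,\dots,W_k$, listed in time order. These are the right siblings met on the path from $J$ up to $W$. Before the jump at $J$, the total was below some $y\le A\phi_W$. After that jump it never falls below $y$. Consequently,
$$\theta_J+\sum_{i'<i}\operatorname{val}(W_{i'})>A\phi_{W_i}\quad(1\le i\le k),\qquad\theta_J+\sum_{i\le k}\operatorname{val}(W_i)>\operatorname{val}(W).\tag{15}$$

**Step 4: hits finance later hits.** Call $W$ *solvent* if no slot with $\phi=\phi_W$ bounces during $W$. We prove the following by induction on the size of $W$:

> If $W$ is solvent, the hits during $W$ have total value at least $\operatorname{val}(W)$.

This is trivial if $\operatorname{val}(W)\le0$. Otherwise take a launched seed $J$ of $W$. By Step 1, it produces a hit of value $\theta_J$.

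Suppose that $W_1,\dots,W_{i-1}$ are solvent. By the induction hypothesis and (15), the hits during $J,W_1,\dots,W_{i-1}$ have value at least $A\phi_{W_i}$. These intervals all lie in $\operatorname{parent}(W_i)$. So, within that parent and before $W_i$ begins, every slot has received at least
$$\frac{A\phi_{W_i}}{4PM}=\Lambda\phi_{W_i}.$$
By Lemma 4, $W_i$ is solvent. Thus all the $W_i$ are solvent, and the second inequality in (15) completes the induction.

**Step 5: conclusion.** The phase continues after $\tau$. Hence the root is solvent, and its hits have total value less than $14A\theta_0$. Step 4 and (14) give
$$\sum_{J\in\mathcal D}\theta_J\le15A\theta_0+CAL\sum_{J\in\mathcal D}\sqrt{Z(J)}.$$
Together with (13), this contradicts (12). ∎

**Proof of Theorem 2.** Let $\mathcal J$ be any partition determined by $f$ and the contexts. For $t\in J\in\mathcal J$, let $x_t^*$ be a fixed maximizer of $f_J$ on $G$. Let $x_t^1,\dots,x_t^M$ be the slots' proposals.

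The proposer is selected uniformly and $\pi=1/(M+1)$. So, given $f$, the expected regret against $(x_t^*)$ equals $4b$ times
$$\mathbb E\Big[(M+1)\sum_t\big(\ell_t(x_t^0)-\ell_t(x_t^*)\big)-\sum_t\sum_{i=1}^M\big(\ell_t(x_t^0)-\ell_t(x_t^i)\big)\Big].$$

Let $\operatorname{hit}(\Psi)$ be the total value of the hits in phase $\Psi$. The payments in that phase total at most $M\Lambda\theta_0+\operatorname{hit}(\Psi)/(4P)$. Apply Lemma 3(d) to every trial. The expectation above is then at most $\mathbb E\sum_\Psi\Gamma_\Psi$, where
$$\Gamma_\Psi=(M+1)\sum_{t\in\Psi}\big(\ell_t(x_t^0)-\ell_t(x_t^*)\big)+PM\Lambda\theta_0-\tfrac14\operatorname{hit}(\Psi).$$
We always have $\sum_\Psi\Gamma_\Psi\le\tilde O(T\max\Theta)$. For large $C_0$, the failure events therefore contribute $\tilde O(1)$. Assume from now on that the conclusions of Lemmas 3–5 hold.

Group the phases into *episodes*, each ending with a success or at round $T$. Consider an episode $E$ whose last phase has scale $\bar\theta$. By Lemma 4, a phase of scale $\max\Theta$ cannot expire. So $E$ has at most $|\Theta|$ phases, and their scales sum to at most $2\bar\theta$. Moreover, either $\bar\theta=1$ or the previous phase expired. In both cases $\bar\theta\le2\sqrt{Z(E)}$.

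*Episodes that end in success and lie inside one $J\in\mathcal J$.* Before the last round of a phase, the main run has $\mathsf K_t\le\theta_0^2$. By Lemma 3(b), its regret in that phase is at most $2P\theta_0+1\le3P\theta_0$. Therefore
$$\sum_{\Psi\subseteq E}\Gamma_\Psi\le\big(6P(M+1)+2PM\Lambda\big)\bar\theta-\tfrac{14}4A\bar\theta\le0.$$

*All other episodes.* Apply Lemma 5 to the partition that $\mathcal J$ induces on each phase. Together with the bound on $\bar\theta$, this gives
$$\sum_{\Psi\subseteq E}\Gamma_\Psi\le\tilde O\Big(\sum_{J\in\mathcal J:\ J\cap E\ne\emptyset}\sqrt{Z(J)}\Big).$$
An episode of this kind that meets $J$ contains the first or the last round of $J$. Hence each $J$ is counted at most twice.

Summing over the episodes and averaging over the prior, we obtain
$$\mathbb ER(\mathcal J)=\tilde O\Big(\mathbb E\sum_{J\in\mathcal J}\sqrt{Z(J)}\Big).$$
For a fixed partition, Jensen's inequality and (2) prove the first claim.

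For the second claim, note that the learner's total reward does not depend on $\mathcal J$. The maximizing partition with at most $S$ intervals is therefore determined by $f$ and the contexts. For this partition, Cauchy–Schwarz gives $\sum_J\sqrt{Z(J)}\le\sqrt{S\,Z([T])}$. Jensen's inequality and (2) complete the proof. ∎
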